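\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\R{\mathcal{R}}
\def\X{\mathcal{X}}
\def\T{\mathcal{T}}
\def\FT{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cD{\mathcal{D}}
\def\RR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bk{\mathbf{k}}
\def\bK{\mathbf{K}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title[Rough images in fixed design Radon regression]
{The uniform rate for rough images in fixed design Radon regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

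\begin{abstract}
We study the recovery of an image, in the supremum norm, from noisy integrals along $n$ lines. The image belongs to a $\beta$-H\"older ball and is supported in a fixed disc inside the scanned region. For $\beta<1$ and any $n$ lines we construct such an image whose $n$ integrals vanish and whose height is at least of order $n^{-\beta^2/(2\beta+1)}$. For $\beta<1/2$ and errors with three moments, this is the exact minimax rate of the best deterministic design, and the parallel beam grid attains it. It is polynomially slower than $(\log n/n)^{\beta/(2\beta+3)}$, which under Gaussian errors is the minimax rate on the grid for $\beta>1/2$, and on a randomly perturbed grid for all $\beta>0$.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A tomographic scanner records how much a planar object weakens X-rays along finitely many lines. A standard statistical description of the resulting data is the inverse regression model
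\begin{equation}\label{model}
Y_\bk=\R g(z_\bk)+\varepsilon_\bk,\qquad \bk\in\bK,\quad |\bK|=n.
\end{equation}
The image $g$ is a function on the unit disc, the design point $z_\bk$ specifies a chord of the disc, and $\R g(z_\bk)$ is the mean of $g$ along that chord. The errors are independent, identically distributed and centred.

\citet{KBCD} analyse \eqref{model} on a parallel beam grid. On the way to a limit theorem for the residuals, they prove in their Theorem 3.3 that a spectral cutoff estimator converges uniformly at the rate $(\log n/n)^{(v-1)/(2v+6)}$. Here $v$ describes the decay of the Zernike coefficients of $g$, and they require $v\ge5$ in order to control the error made in replacing integrals over all lines by sums over the grid. We ask how far this uniform result can be improved. In particular, is a smoothness requirement only a feature of the proof, or does a fixed set of lines really lose information about rough images?

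Minimax rates for the Radon transform are mostly known for random lines or for white noise (see \citealp{JS}, \citealp{KT} and \citealp{KM}). For uniform loss the closest work is \citet{KLP}, who obtain the minimax rates on Besov bodies in the white noise model, and \citet{BHP}, who construct uniform confidence regions for smooth images on a fixed design. In numerical analysis, \citet{Nat80,Nat86} gives worst case $L^2$ bounds for finitely many line integrals when the Sobolev smoothness exceeds $1/2$, and \citet{RS} prove optimality of the discrete filtered backprojection for sufficiently smooth images. Functions that are invisible in finitely many projections, called \emph{ghosts}, go back to \citet{Logan}, \citet{SSW} and \citet{Louis}. Aliasing on regular grids is analysed by \citet{Stef} and, for images with rough edges, by \citet{Kats}. To our knowledge these results do not determine the uniform risk for H\"older images of small smoothness on any fixed design.

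We consider $\beta$-H\"older images supported in a fixed disc of radius less than one. Our main result, Theorem \ref{ghost}, is that for $\beta<1$ \emph{every} set of $n$ lines has a ghost in this class whose height is at least a constant multiple of
\[
n^{-\beta^2/(2\beta+1)}.
\]
For $\beta<1/2$ and errors with three moments we prove a matching upper bound on the grid of \citet{KBCD}. So this is the minimax rate of the best deterministic design, with no logarithmic gap, and it is the same with or without noise. For $\beta>1/2$ the grid attains $(\log n/n)^{\beta/(2\beta+3)}$, the rate expected for an operator that smooths by half a derivative in the plane. A randomly perturbed grid attains the latter rate for all $\beta>0$. At $\beta=1/4$, for example, the two exponents are $1/24$ and $1/14$. A smoothness requirement is therefore unavoidable for fixed lines, and the threshold is $1/2$. Nothing similar happens in direct regression, where a regular grid gives the usual uniform rate for every $\beta>0$ (see \citealp{Tsy}).

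For the classes of \citet{KBCD}, restricted to images with the above support, we deduce that the best exponent on the grid under Gaussian errors is $(v-1)/(2v+1)$ for all $v>3/2$. Their limit theorem for the residuals is not considered here.

Section \ref{sec2} describes the classes, the designs and the estimator, and Section \ref{sec3} states the results. The proofs are in Appendix \ref{appA}, apart from two auxiliary lemmas in Appendix \ref{appB}.

\section{Estimation from finitely many lines}\label{sec2}

\subsection{The Radon transform}

Let $\cD=[0,1]\times[0,2\pi]$ be the detector space, with the probability measure $d\lambda=2\pi^{-2}\sqrt{1-s^2}\,ds\,d\phi$. With $\theta=(\cos\phi,\sin\phi)$ and $\theta^\perp=(-\sin\phi,\cos\phi)$ put
\[
\X g(s,\phi)=\int_\RR g(s\theta+\tau\theta^\perp)\,d\tau,\qquad
\R g(s,\phi)=\frac{\X g(s,\phi)}{2\sqrt{1-s^2}}.
\]
We write $D(r)$ for the open disc of radius $r$ about the origin and fix $r_0\in(0,1)$. For $\beta>0$ and $m=\lceil\beta\rceil-1$, the norm $\|g\|_{C^\beta}$ is the sum of the supremum norms of the derivatives of order at most $m$ and the $(\beta-m)$-H\"older constants of those of order $m$. Our main class is
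\[
\cH(\beta,L)=\big\{g:\RR^2\to\RR\ \big|\ g=0\text{ outside }D(r_0),\ \|g\|_{C^\beta}\le L\big\}.
\]
For these images $\R g(s,\phi)=0$ when $s\ge r_0$, which we also take as the definition at $s=1$.

Let $\psi_{(l,m)}(s,\phi)=U_m(s)e^{il\phi}$ for $m\ge0$ and $l=-m,-m+2,\dots,m$, where $U_m$ is the Chebyshev polynomial of the second kind. We denote by $\mathfrak O_0(v,L)$ the set of continuous $g$ that vanish outside $D(r_0)$ and satisfy
\begin{equation}\label{zernike}
\sum_{l,m}(m+1)^v\big|\langle\R g,\psi_{(l,m)}\rangle_{L^2(\lambda)}\big|\le L.
\end{equation}
Apart from the support condition, this is a ball in the class $\mathfrak O(v)$ of \citet{KBCD}.

\subsection{Designs}

A \emph{deterministic design} is any list $Z$ of $n$ points of $\cD$. A \emph{random design} is drawn from a known distribution, independently of the errors, and is observed. In both cases the minimax risk over a class $\mathcal G$ is
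\[
\mathfrak R(Z,\mathcal G)=\inf_{\tilde g}\sup_{g\in\mathcal G}\E\|\tilde g-g\|_\infty,
\]
where the expectation includes the design if it is random.

Two designs play a special role. Divide $\cD$ into $n=pq$ rectangles $B_\bk$ with sides $1/q$ in $s$ and $2\pi/p$ in $\phi$, and let $w_\bk=\lambda(B_\bk)$. In the \emph{grid} $Z_{\rm grid}$ the point $z_\bk$ is the barycentre of $B_\bk$ with respect to $\lambda$. This is the design of \citet{KBCD}. In the \emph{jittered grid} $Z_{\rm jit}$ the $z_\bk$ are independent with distributions $\lambda(\,\cdot\mid B_\bk)$, as in the stratified quadrature of \citet{Haber}. The upper bounds use the following conditions.

\begin{assumption}\label{ass}
The ratio $p/q$ stays in a compact subset of $(0,\infty)$. The error distribution is fixed and has a finite third absolute moment. It may be the point mass at zero.
\end{assumption}

\subsection{The backprojection estimator}

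Let $\Lambda$ be a real, smooth, even function with compact support that equals one near the origin. Put
\[
K(u)=\frac14\int_\RR|\xi|\Lambda(\xi)e^{i\xi u}\,d\xi,\qquad
\kappa_x(s,\phi)=h^{-2}K\Big(\frac{x\cdot\theta-s}{h}\Big),
\]
where $h\in(0,1]$ is a bandwidth. We use the classical filtered backprojection (see \citealp{Nat86}, and \citealp{KT}) in the form
\begin{equation}\label{est}
\hat g(x)=\sum_{\bk\in\bK}w_\bk\,\kappa_x(z_\bk)\,Y_\bk,\qquad x\in D(r_0),
\end{equation}
and set $\hat g=0$ outside $D(r_0)$.

\section{Uniform rates of convergence}\label{sec3}

We first bound the bias and the random error of $\hat g$ and then turn to lower bounds. Constants in the upper bounds depend only on the parameters of the class, on $\Lambda$ and on the quantities in Assumption \ref{ass}.

\begin{lemma}\label{bias}
Let Assumption \ref{ass} hold, $\beta>0$, $g\in\cH(\beta,L)$, $n\ge 2$ and $n^{-1/3}\le h\le1$. On the grid,
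\[
\|\E\hat g-g\|_\infty\le C\big(h^\beta+h^{-1}(nh)^{-\min\{\beta,1/2\}}\big)
\]
if $\beta\ne1/2$. If $\beta=1/2$ the same holds with the second term multiplied by $\log n$. On the jittered grid the second term can be omitted for all $\beta$.
\end{lemma}

\begin{lemma}\label{variance}
Let Assumption \ref{ass} hold, $\beta>0$, $g\in\cH(\beta,L)$, $n\ge3$ and $n^{-1/3}\log n\le h\le1$. On both the grid and the jittered grid,
\[
\E\|\hat g-\E\hat g\|_\infty\le Ch^{-1}(nh)^{-1/2}(\log n)^{1/2}.
\]
\end{lemma}

For $\beta<1/2$ the discretization term in Lemma \ref{bias} dominates the random error. On the grid we therefore choose
\begin{equation}\label{band}
h_n=\begin{cases}
n^{-\beta/(2\beta+1)},&\beta<1/2,\\
(\log^2n/n)^{1/4},&\beta=1/2,\\
(\log n/n)^{1/(2\beta+3)},&\beta>1/2,
\end{cases}
\end{equation}
and on the jittered grid we use the last choice for all $\beta$. Inserting these bandwidths in the two lemmas gives the upper bound.

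\begin{theorem}\label{upper}
Let Assumption \ref{ass} hold and $\beta>0$. On either design, with the bandwidth just specified,
\[
\sup_{g\in\cH(\beta,L)}\E\|\hat g-g\|_\infty=\mathcal O(h_n^\beta).
\]
\end{theorem}

The next result shows that the slow rate for $\beta<1/2$ is caused neither by the estimator nor by the regularity of the grid.

\begin{theorem}\label{ghost}
Let $0<\beta<1$. There is a constant $c=c(\beta,r_0)>0$ such that, for every $L>0$, every $n\ge1$ and any $n$ lines in the plane, some $g\in\cH(\beta,L)$ has integral zero along each of the lines and satisfies
\[
\|g\|_\infty\ge cL\,n^{-\beta^2/(2\beta+1)}.
\]
\end{theorem}

The exponent has a simple heuristic explanation. A bump of width $h$ and height $h^\beta$ is met by about $nh$ lines and contributes $h^{\beta+1}$ to each of their integrals. Far from the bump these lines are typically $(nh)^{-1}$ apart, so a H\"older function can take unrelated values of size $(nh)^{-\beta}$ on them. The bump can thus be cancelled if $h^{\beta+1}\le(nh)^{-\beta}$, that is, if $h\le n^{-\beta/(2\beta+1)}$.

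The difficulty is that arbitrary lines may cluster at many scales, and that a correction on one line disturbs all lines that cross it. We therefore do not correct the lines one by one. We take a function that equals one on all the relevant lines and has small support, multiply its Radon transform by the data to be cancelled, and invert. This leads to an interpolation result, Proposition \ref{interp}, whose constant depends only on a weighted count of the lines.

\begin{corollary}\label{minimax}
Let Assumption \ref{ass} hold and write $\cH=\cH(\beta,L)$.
\begin{enumerate}
\item If $0<\beta<1/2$, then
\[
\inf_Z\mathfrak R(Z,\cH)\asymp\mathfrak R(Z_{\rm grid},\cH)\asymp n^{-\beta^2/(2\beta+1)},
\]
where the infimum is taken over all deterministic designs of size $n$.
\item If the errors are Gaussian with positive variance, then
$\mathfrak R(Z,\cH)\ge c(\log n/n)^{\beta/(2\beta+3)}$ for large $n$ and every deterministic or random design. This order is attained by $Z_{\rm grid}$ if $\beta>1/2$, and by $Z_{\rm jit}$ for every $\beta>0$.
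\end{enumerate}
\end{corollary}

The lower bound in (2) and the statement on the jittered grid follow from standard arguments and are included for comparison. At $\beta=1/2$ our bounds for the grid differ by a factor $(\log n)^{1/8}$, and we do not know the exact order.

\begin{corollary}\label{source}
Let Assumption \ref{ass} hold and $v>3/2$. On the grid, the estimator \eqref{est} with $h=(\log n/n)^{1/(2v+1)}$ satisfies
\[
\sup_{g\in\mathfrak O_0(v,L)}\E\|\hat g-g\|_\infty=\mathcal O\big((\log n/n)^{(v-1)/(2v+1)}\big).
\]
If the errors are Gaussian with positive variance, then $\mathfrak R(Z_{\rm grid},\mathfrak O_0(v,L))\ge cn^{-(v-1)/(2v+1)}$.
\end{corollary}

The lower bound clearly remains valid without the support condition. The upper bound is proved only under that condition.

\begin{remark}
The corrections used for Theorem \ref{ghost} vary at the scale $(nh)^{-1}$, far below the mesh $n^{-1/2}$ of the grid. The theorem concerns integrals along lines, as in \eqref{model}, and makes no assertion about detectors that average over strips.
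\end{remark}

\appendix

\section{Proofs and technical details}\label{appA}

The letters $c$ and $C$ stand for positive constants whose values can change between occurrences. We write $\FT f(\zeta)=\int f(x)e^{-ix\cdot\zeta}dx$ and $\jb x=(1+|x|^2)^{1/2}$, and we often use $\jb{x+x'}\le\sqrt2\jb x\jb{x'}$.

Fix a smooth radial $\chi$ with values in $[0,1]$, equal to one for $|\zeta|\le1$ and to zero for $|\zeta|\ge2$. On $\RR$ or $\RR^2$ let $S_j$, $j\in\mathbb Z$, be the Fourier multiplier $\chi(2^{-j}\zeta)$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$ for $j\ge1$. The kernel of $S_j$ is a Schwartz function with integral one and vanishing moments of all positive orders. The approximation bounds for $S_j$ and $\Delta_j$ used below follow from this fact and Taylor's formula.

\subsection{Proof of Lemma \ref{bias}}

Define $\Phi_h$ by $\FT\Phi_h(\zeta)=\Lambda(h|\zeta|)$. Since $\R g\,d\lambda=\pi^{-2}\X g\,ds\,d\phi$, the Fourier slice theorem gives
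\[
\int_\cD\kappa_x\,\R g\,d\lambda=g*\Phi_h(x),\qquad\text{and}\qquad\|g*\Phi_h-g\|_\infty\le Ch^\beta .
\]
On the jittered grid this integral equals $\E\hat g(x)$, which proves the last assertion. On the grid it remains to bound $\mathcal E(\kappa_x\R g)$, where
\[
\mathcal E(f)=\sum_\bk w_\bk f(z_\bk)-\int_\cD f\,d\lambda.
\]

The function $K$ and its first two derivatives are bounded by $C\jb u^{-2}$. Moreover $w_\bk\le C/n$, and the cells have diameter at most $Ch$. Hence, for $r=1,2$ and $|\alpha|\le2$, uniformly in $x\in D(r_0)$,
\begin{equation}\label{kernel}
\|\partial^\alpha\kappa_x\|_{L^r(\cD)}\le Ch^{-2-|\alpha|+1/r},\qquad
\sum_\bk w_\bk\sup_{B_\bk}|\kappa_x|^r\le Ch^{1-2r}.
\end{equation}
Here and below, $L^r(\cD)$ refers to Lebesgue measure.

Choose $r_1\in(r_0,1)$ and a smooth $\chi_0$ that is supported in $D(r_1)$ and equals one on $D(r_0)$. Then $g=\sum_{j\ge0}g_j$ uniformly, where $g_j=\chi_0\Delta_jg$. As $g$ has bounded support, both $\|\Delta_jg\|_\infty$ and $\|\Delta_jg\|_{L^2}$ are at most $C2^{-j\beta}$. Multiplication by $\chi_0$ is bounded on every Sobolev space $H^\gamma$, so $\|g_j\|_{H^\gamma}\le C_\gamma2^{j(\gamma-\beta)}$ for all real $\gamma$.

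For smooth $f$ supported in $D(r_1)$, the slice theorem and Plancherel's identity give
\[
\|\X f\|_{L^2(\cD)}^2=C\int|\FT f(\zeta)|^2|\zeta|^{-1}d\zeta\le C\|f\|_{H^{-1/2}}^2 ,
\]
because $|\FT f(\zeta)|\le C\|f\|_{H^{-1/2}}$ for $|\zeta|\le1$. Also $\partial_s\X f=\theta\cdot\X\nabla f$ and $\partial_\phi\X f=\X(x_1\partial_2f-x_2\partial_1f)$. Since $(1-s^2)^{-1/2}$ is smooth for $s\le r_1$, the functions $V_j=\R g_j$ satisfy
\begin{equation}\label{Vj}
\|V_j\|_\infty\le C2^{-j\beta},\qquad
\|\partial^\alpha V_j\|_{L^2(\cD)}\le C2^{j(|\alpha|-1/2-\beta)},\quad|\alpha|\le2.
\end{equation}
We claim that
\begin{equation}\label{alias}
|\mathcal E(\kappa_xV_j)|\le C2^{-j\beta}h^{-1}\min\Big\{1,\Big(\frac{2^j}{nh}\Big)^{1/2}\Big\}.
\end{equation}
Summation over $j\ge0$ then proves the lemma. The bound $C2^{-j\beta}h^{-1}$ follows from \eqref{kernel} with $r=1$ and from \eqref{Vj}. For the other bound we distinguish two cases.

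Suppose that $2^j\le q$. On each cell the quadrature is exact for affine functions. By the embedding $W^{2,1}\subset C^0$ on a rectangle and Poincar\'e's inequality, a smooth $f$ differs on $B_\bk$ from some affine function by at most $C\|\nabla^2f\|_{L^1(B_\bk)}$. This inequality is invariant under dilations, and the cells have bounded aspect ratio. Thus $|\mathcal E(f)|\le Cn^{-1}\|\nabla^2f\|_{L^1(\cD)}$. The product rule, \eqref{kernel} and \eqref{Vj} give
\[
|\mathcal E(\kappa_xV_j)|\le Cn^{-1}2^{-j\beta}\big(h^{-3}+h^{-5/2}2^{j/2}+h^{-3/2}2^{3j/2}\big).
\]
This implies \eqref{alias}, because $h^{-3/2}$, $h^{-1}$ and $2^j$ are all at most $Cn^{1/2}$.

Suppose now that $2^j>q$. Each $z_\bk$ lies in a square of side $c2^{-j}$ contained in $B_\bk$. The embedding $H^2\subset C^0$ on these squares yields
\[
\sum_\bk|V_j(z_\bk)|^2\le C\sum_{|\alpha|\le2}2^{2j(1-|\alpha|)}\|\partial^\alpha V_j\|^2_{L^2(\cD)}\le C2^{j(1-2\beta)}.
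\]
Applying the Cauchy--Schwarz inequality to the sum and the integral separately, we get
\[
|\mathcal E(\kappa_xV_j)|\le Ch^{-3/2}2^{-j\beta}\big(n^{-1/2}2^{j/2}+2^{-j/2}\big).
\]
Since $2^j\ge cn^{1/2}$, this again implies \eqref{alias}. \qed

\subsection{Proof of Lemma \ref{variance}}

We use Lemma 8 of \citet{CCK}. It states that independent random vectors $(\xi_{\bk,x})_{x\in\mathcal N}$, $\bk\in\bK$, with $2\le|\mathcal N|<\infty$ satisfy
\[
\E\max_x\Big|\sum_\bk(\xi_{\bk,x}-\E\xi_{\bk,x})\Big|
\le C\Big(\max_x\sum_\bk\E\xi_{\bk,x}^2\,\log|\mathcal N|\Big)^{1/2}
+C\big(\E\max_{\bk,x}\xi_{\bk,x}^2\big)^{1/2}\log|\mathcal N|
\]
with a universal constant. Take $\xi_{\bk,x}=w_\bk\kappa_x(z_\bk)Y_\bk$, and let $\mathcal N$ be an $n^{-2}$-net of $D(r_0)$ with at most $Cn^4$ points. The map $x\mapsto\kappa_x(z)$ has Lipschitz constant at most $Ch^{-3}\le Cn$, so passing to the net costs $C/n$ in expectation. By \eqref{kernel} we have $\sum_\bk\E\xi_{\bk,x}^2\le C/(nh^3)$, and the third moment gives $(\E\max_\bk Y_\bk^2)^{1/2}\le Cn^{1/3}$. The resulting bound is
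\[
C\Big(\frac{\log n}{nh^3}\Big)^{1/2}+C\,\frac{n^{1/3}\log n}{nh^2},
\]
and the first term dominates for $h\ge n^{-1/3}\log n$. \qed

\subsection{Proof of Theorem \ref{ghost}}\label{secghost}

In this subsection points of the plane are written $x=(t,y)$. A line $y=a+bt$ is identified with the point $\ell=(a,b)\in\RR^2$, and we put
\[
\pi_t(\ell)=a+bt,\qquad\T u(\ell)=\int_\RR u(t,\pi_t(\ell))\,dt .
\]
Thus $\T u(\ell)=0$ if and only if the integral of $u$ along $\ell$ vanishes.

Fix an integer $A\ge3$ with $(A-1)\beta/(2\beta+1)\ge4$, and let $N=A+7$. Until the final rescaling, all constants depend only on $\beta$. For a weight $\varrho\ge0$ on the plane let $[u]_\varrho$ be the least constant such that, for all $x$ and $x'$,
\[
|u(x)|\le[u]_\varrho\,\varrho(x),\qquad
|u(x)-u(x')|\le[u]_\varrho\,|x-x'|^\beta\big(\varrho(x)+\varrho(x')\big).
\]
We omit the subscript for the weight $\varrho_0(t,y)=\jb y^{-A}\mathbf 1_{[1,4]}(t)$. In particular, a function with $[u]<\infty$ vanishes outside the strip $1\le t\le4$. For $C^N$ functions of the line put
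\[
|e|_N=\max_{|\alpha|\le N}\sup_\ell\,\jb\ell^N|\partial^\alpha e(\ell)|.
\]
An \emph{atom} is a real smooth function that is supported in $Q=[-1,1]^2$ and whose derivatives of order at most $2N+2$ are bounded by one.

The first step interpolates an atom, up to a small and smooth remainder. The splitting of the product in its proof is the paraproduct of \citet{Bony}.

\begin{lemma}\label{cell}
Let $\varphi$ be an atom, $0<\eta<1$ and $\nu\ge1$. Let $\cL\subset\RR^2$ be a finite set with at most $\nu$ points in $Q$. Then there are real functions $u$ and $e$ such that
\[
\varphi=\T u+e\ \text{ on }\cL,\qquad[u]\le C(\nu/\eta)^\beta,\qquad|e|_N\le C\eta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a function equal to one on the lines.} Let $\delta=\eta/\nu$ and define
\[
f_\tau(y)=\max_{\ell\in\cL\cap Q}\big(1-|y-\pi_\tau(\ell)|/\delta\big)_+,\qquad
F(\ell)=\int_2^3f_\tau(\pi_\tau(\ell))\,d\tau,
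\]
where an empty maximum is zero. Then $F=1$ on $\cL\cap Q$, so $\varphi=\varphi F$ on all of $\cL$. The function $f_\tau$ has integral at most $\nu\delta=\eta$ and $\beta$-H\"older constant at most $\delta^{-\beta}$. Hence $f_{\tau,j}=\Delta_jf_\tau$ satisfies
\begin{equation}\label{fj}
\|f^{(m)}_{\tau,j}\|_\infty\le C\eta\,2^{j(m+1)}\quad(j\ge0,\ m\le N),\qquad
\|f_{\tau,j}\|_\infty\le C(2^j\delta)^{-\beta}\quad(j\ge1).
\end{equation}
Define $F_j$ in the same way as $F$, with $f_{\tau,j}$ in place of $f_\tau$. Then $F=\sum_{j\ge0}F_j$ uniformly.

\emph{Step 2: the remainder.} Let $\varphi_j=S_{j-8}\varphi$ and write
\[
\varphi F=e+\sum_{j\ge1}P_j,\qquad P_j=\varphi_jF_j,\qquad
e=\varphi F_0+\sum_{j\ge1}(\varphi-\varphi_j)F_j .
\]
As $\varphi$ is an atom, $|\varphi_j|_N\le C$ and $|\varphi-\varphi_j|_N\le C2^{-j(N+2)}$. By \eqref{fj}, the derivatives of $F_j$ of order at most $N$ are bounded by $C\eta2^{j(N+1)}$. It follows that $|e|_N\le C\eta$.

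\emph{Step 3: inversion of $P_j$.} The function $P_j$ is a Schwartz function. Its Fourier transform is supported on points $(\xi,\omega)=(\xi',\tau\xi')+\zeta$ with $2^{j-1}\le|\xi'|\le2^{j+1}$, $2\le\tau\le3$ and $|\zeta|\le2^{j-7}\le|\xi'|/64$. At such points
\begin{equation}\label{cone}
2^{j-2}\le|\xi|\le2^{j+2},\qquad1<\omega/\xi<4 .
\end{equation}
Let $|D_a|$ be the Fourier multiplier $|\xi|$ in the variable $a$, and set
\[
u_j(t,y)=\frac1{2\pi}\int_\RR(|D_a|P_j)(y-bt,b)\,db .
\]
The Fourier transform of $u_j(t,\cdot)$ is $(2\pi)^{-1}|\xi|\,\FT P_j(\xi,t\xi)$. By \eqref{cone}, $u_j$ is a Schwartz function that vanishes unless $1<t<4$. The Fourier transform of $\T u_j(\cdot,b)$ is
\[
\frac{|\xi|}{2\pi}\int\FT P_j(\xi,t\xi)e^{ibt\xi}\,dt=\frac1{2\pi}\int\FT P_j(\xi,\omega)e^{ib\omega}\,d\omega ,
\]
which is also that of $P_j(\cdot,b)$. Therefore $\T u_j=P_j$.

\emph{Step 4: the size of $u_j$.} Choose a real Schwartz function $\gamma$ with $\FT\gamma(\xi)=|\xi|$ for $1/4\le|\xi|\le4$, and let $\gamma_j=2^j\gamma(2^j\cdot)$. With convolutions taken in $y$, \eqref{cone} gives
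\begin{equation}\label{conv}
2\pi u_j=2^j\gamma_j*H_0,\qquad
2\pi\partial_yu_j=2^j\gamma_j'*H_0,\qquad
2\pi\partial_tu_j=-2^j\gamma_j'*H_1,
\end{equation}
where, for $r=0,1$,
\[
H_r(t,y)=\int b^rP_j(y-bt,b)\,db
=\int_2^3\!\!\int b^r\varphi_j(y-bt,b)\,f_{\tau,j}\big(y+b(\tau-t)\big)\,db\,d\tau .
\]
Let $1\le t\le4$. The factor $b^r\varphi_j(y-bt,b)$ and its first two derivatives in $b$ are bounded by $C\jb y^{-A}\jb b^{-2}$. Because of its spectral support, $f_{\tau,j}$ has a second antiderivative bounded by $C2^{-2j}\|f_{\tau,j}\|_\infty$. Estimating the inner integral either directly or after two integrations by parts, we bound it by
\[
C(2^j\delta)^{-\beta}\jb y^{-A}\min\{1,(2^j|\tau-t|)^{-2}\}.
\]
Integration in $\tau$ gives $|H_r(t,y)|\le C2^{-j}(2^j\delta)^{-\beta}\jb y^{-A}$. By \eqref{conv},
\[
|u_j|+2^{-j}|\nabla u_j|\le C(2^j\delta)^{-\beta}\varrho_0 .
\]

Put $u=\sum_{j\ge1}u_j$. The series converges uniformly, $|u|\le C\delta^{-\beta}\varrho_0$, and $\T u=\varphi F-e$. If $|x-x'|\le1$ and at least one of the two points lies in the strip, then $\varrho_0\le C(\varrho_0(x)+\varrho_0(x'))$ on the segment joining them. Hence
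\[
|u(x)-u(x')|\le C\delta^{-\beta}\big(\varrho_0(x)+\varrho_0(x')\big)\sum_{j\ge1}2^{-j\beta}\min\{1,2^j|x-x'|\}.
\]
The sum is at most $C|x-x'|^\beta$ because $0<\beta<1$. For all other pairs of points the bound on $|u|$ suffices. Thus $[u]\le C\delta^{-\beta}$.
\end{proof}

We now remove the remainder.

\begin{proposition}\label{interp}
Let $\nu\ge1$, and let $\cL\subset\RR^2$ be a finite set with $\sum_{\ell\in\cL}\jb\ell^{-3}\le\nu$. For every real $e$ with $|e|_N<\infty$ there is a real function $u$ with
\[
\T u=e\ \text{ on }\cL,\qquad[u]\le C\nu^\beta|e|_N .
\]
\end{proposition}

\begin{proof}
Define $\|e\|_\cL=\inf\{[u]:\T u=e\text{ on }\cL\}$. Each line of $\cL$ contains a point with $1<t<4$ that lies on no other line of $\cL$. Small bumps at these points show that $\|\cdot\|_\cL$ is a finite seminorm on the finite-dimensional space $\RR^\cL$, and hence continuous. Since atoms are bounded by one,
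\[
\Gamma=\sup\frac{\|\varphi(\mu(\cdot-\ell_0))\|_\cL}{(\mu\jb{\ell_0})^{A+4}}<\infty,
\]
where the supremum runs over all atoms $\varphi$, all $\mu\ge1$ and all $\ell_0\in\RR^2$.

By Lemma \ref{atoms}, any $e$ with $|e|_N<\infty$ can be written as $\sum_ic_i\varphi_i(\mu_i(\cdot-\ell_i))$ with atoms $\varphi_i$, $\mu_i\ge1$ and $\sum_i|c_i|(\mu_i\jb{\ell_i})^{A+4}\le C|e|_N$. In the resulting expansion of $e(\mu(\cdot-\ell_0))$, the $i$th term has dilation $\mu\mu_i$ and centre $\ell_0+\ell_i/\mu$. Consequently
\begin{equation}\label{gamma}
\|e(\mu(\cdot-\ell_0))\|_\cL\le C\,\Gamma\,|e|_N\,(\mu\jb{\ell_0})^{A+4}.
\end{equation}

Now fix $\varphi$, $\mu$ and $\ell_0$. The set $\mu(\cL-\ell_0)$ has at most $C\nu\jb{\ell_0}^3$ points in $Q$. Let $u$ and $e$ be given by Lemma \ref{cell} for this set, and put $\tilde u(t,y)=u(t,\mu(y-\pi_t(\ell_0)))$. Then
\[
\varphi(\mu(\ell-\ell_0))=\T\tilde u(\ell)+e(\mu(\ell-\ell_0)),\qquad\ell\in\cL .
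\]
The change of variables defining $\tilde u$ has Lipschitz constant at most $C\mu\jb{\ell_0}$, and
\[
\jb{\mu(y-\pi_t(\ell_0))}^{-A}\le C\jb{\ell_0}^A\jb y^{-A},\qquad1\le t\le4.
\]
Therefore
\[
[\tilde u]\le C(\mu\jb{\ell_0})^{A+1}[u]\le C(\nu/\eta)^\beta(\mu\jb{\ell_0})^{A+4}.
\]
Together with \eqref{gamma} this gives
\[
\Gamma\le C(\nu/\eta)^\beta+C\eta\,\Gamma ,
\]
with $C$ independent of $\eta$ and $\cL$. Choose $\eta$ so that $C\eta\le1/2$. Since $\Gamma$ is finite, we obtain $\Gamma\le C\nu^\beta$. The assertion follows from \eqref{gamma} with $\mu=1$ and $\ell_0=0$.
\end{proof}

The ghost is a sum of wave packets on thin tubes through one point, the ``bush'' configuration familiar from the Kakeya problem. Each packet is corrected far from that point, where the tubes are essentially disjoint.

\begin{proof}[Proof of Theorem \ref{ghost}]
It suffices to construct, for an arbitrary set $\cL$ of at most $n$ lines, a ghost that vanishes outside $D(39)$, has $C^\beta$ norm at most $C$ and has height at least $cn^{-\beta^2/(2\beta+1)}$. A dilation by $r_0/39$ and multiplication by a constant then prove the theorem. After a rotation we may assume that no line is vertical. Let $J=\lceil n^{\beta/(2\beta+1)}\rceil$ and $h=1/J$.

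\emph{Step 1: choice of the tubes.} Put $\ell_{ij}=(ih,jh)$ for $1\le i,j\le J$. For an absolute constant $C_0\ge2$,
\[
\sum_{i,j}\sum_{\ell\in\cL}\jb{(\ell-\ell_{ij})/h}^{-3}\le C_0n .
\]
So there are an index $i$ and a set $S$ of at least $J/2$ indices $j$ such that
\[
\sum_{\ell\in\cL}\jb{(\ell-\ell_{ij})/h}^{-3}\le\nu:=2C_0nh^2,\qquad j\in S .
\]
The choices of $h$ and $A$ ensure that
\begin{equation}\label{balance}
\nu\ge1,\qquad h\nu^\beta\le C,\qquad h^{A-1}n^4\le1 .
\end{equation}

\emph{Step 2: a ghost on the whole plane.} Let $W(t,y)=W_1(t)W_2(y)$ with real factors satisfying $W_1\in C_c^\infty(-1,1)$, $\FT W_2\in C_c^\infty(\RR\setminus\{0\})$ and $W_1(0)=W_2(0)=1$. The Fourier transform of $\T W$ is $2\pi|\xi|^{-1}W_1(\omega/\xi)\FT W_2(\xi)$. It is smooth and compactly supported, so $|\T W|_N\le C$. For $j\in S$, Proposition \ref{interp} provides $u^{(j)}$ with
\[
\T(W-u^{(j)})=0\ \text{ on }(\cL-\ell_{ij})/h,\qquad[u^{(j)}]\le C\nu^\beta .
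\]
Define
\[
G(t,y)=h^{\beta+1}\sum_{j\in S}(W-u^{(j)})\Big(t,\frac{y-\pi_t(\ell_{ij})}h\Big).
\]
Every summand has integral zero along every line of $\cL$. Since the $u^{(j)}$ vanish at $t=0$,
\begin{equation}\label{height}
G(0,ih)=h^{\beta+1}|S|\ge h^\beta/2 .
\end{equation}
The changes of variables have Lipschitz constants at most $3/h$. Hence $[G]_\Omega\le C$ for the weight
\[
\Omega(t,y)=\big(h\,\mathbf 1_{[-1,1]}(t)+h\nu^\beta\,\mathbf 1_{[1,4]}(t)\big)\sum_{j=1}^J\jb{y/h-i-jt}^{-A}.
\]
The sum is always at most $J=1/h$. For $t\ge1$ it is at most $C$, because the numbers $jt$ are at least one apart. By \eqref{balance} we get $\Omega\le C$, so that $\|G\|_{C^\beta}\le C$.

\emph{Step 3: truncation.} If $|y|\ge10$ and $|t|\le4$, then $|y-\pi_t(\ell_{ij})|\ge|y|/2$. Thus
\[
\Omega(x)\le Ch^{A-1}\jb x^{-3}\qquad\text{for }|y|\ge10 .
\]
Write $G=G_1+G_2$, where $G_1(t,y)=\min\{1,(12-|y|)_+\}\,G(t,y)$. Then $G_1$ vanishes outside $D(13)$ and $\|G_1\|_{C^\beta}\le C$. The function $G_2$ vanishes for $|y|\le11$, and
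\[
[G_2]_{\jb\cdot^{-3}}\le Ch^{A-1}.
\]
Indeed, for pairs at distance at least one the pointwise bound suffices. For closer pairs, either both values are zero or both points have $|y|\ge10$.

Along each line of $\cL$ the integrals of $G_1$ and $G_2$ add up to zero. In particular, the integral of $G_2$ vanishes along those lines of $\cL$ that miss $D(13)$. Lemma \ref{trunc} with $R=13$ yields a continuous $f$, supported in $26\le|x|\le39$, which has the same integrals as $G_2$ along $\cL$ and satisfies $\|f\|_{C^\beta}\le Cn^4h^{A-1}\le C$. The function $G_1+f$ has integral zero along every line of $\cL$ and agrees with $G$ at $(0,ih)$. By \eqref{height} it is the required ghost.
\end{proof}

\subsection{Proof of Corollary \ref{minimax}}

The upper bounds are Theorem \ref{upper}. For the lower bound in (1), let $g$ be given by Theorem \ref{ghost} for the lines of the design. The data have the same distribution under $g$ and $-g$, so every estimator has risk at least $\|g\|_\infty$ under one of them.

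For (2) we use Theorem 2.5 of \citet{Tsy} in the following form. If $g_0,\dots,g_M$, $M\ge2$, have pairwise distances at least $d$, and the Kullback--Leibler divergences of the data under $g_1,\dots,g_M$ from the data under $g_0$ have mean at most $(\log M)/10$, then the minimax risk is at least $cd$. Take $g_0=0$, and let $g_1,\dots,g_M\in\cH(\beta,L)$ be $M\asymp h^{-2}$ bumps of height $ch^\beta$, supported in distinct squares of a lattice of mesh $h$. Each line meets at most $C/h$ of these squares, and $|\R g_m|\le Ch^{\beta+1}$. For any design the mean divergence is therefore at most
\[
CM^{-1}\,n\,h^{-1}h^{2\beta+2}\le Cnh^{2\beta+3}.
\]
The condition holds for $h=(c\log n/n)^{1/(2\beta+3)}$ with a small $c$ and large $n$. \qed

\subsection{Proof of Corollary \ref{source}}

By the singular value decomposition of $\R$ (see Proposition 2.1 of \citealp{KBCD}), every $g\in\mathfrak O_0(v,L)$ satisfies
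\[
g=\sum_{l,m}(m+1)\langle\R g,\psi_{(l,m)}\rangle_{L^2(\lambda)}\,\mathcal Z_{(l,m)}
\]
on the unit disc. Here the Zernike polynomial $\mathcal Z_{(l,m)}$ has degree $m$ in Cartesian coordinates and is bounded by one on the disc. Bernstein's inequality, applied repeatedly along chords, bounds its derivatives of order $r$ by $C_r(m+1)^r$ on $D(r_1)$, for fixed $r_1\in(r_0,1)$. Its $C^{v-1}$ norm on $D(r_1)$ is thus at most $C(m+1)^{v-1}$. Hence $\mathfrak O_0(v,L)\subset\cH(v-1,CL)$, and Theorem \ref{upper} gives the upper bound.

For the lower bound let $h=n^{-1/(2v+1)}$ and $g(x)=c_0h^{v-1}g_*(x/h)$, where $g_*$ is smooth, radial, supported in $D(r_0)$ and equal to one at the origin. Then $\X g(s,\phi)=c_0h^v\Psi(s/h)$ with $\Psi$ smooth, even and supported in $[-r_0,r_0]$. Only the coefficients with $l=0$ and even $m$ can be nonzero. The substitution $s=\sin\alpha$ shows that they equal
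\[
\pm\frac{c_0h^v}{\pi}\int_{-\pi/2}^{\pi/2}\Psi\Big(\frac{\sin\alpha}h\Big)\cos((m+1)\alpha)\,d\alpha .
\]
Repeated integration by parts bounds this by $Cc_0h^{v+1}(1+mh)^{-v-2}$, so \eqref{zernike} holds for small $c_0$. At most $Cnh$ grid points have $s\le h$, and $|\R g|\le Ch^v$. The Kullback--Leibler divergence between the data under $g$ and under $0$ is therefore at most $Cnh^{2v+1}=C$. The two-point bound \citep[Theorem 2.2]{Tsy} gives a risk of at least $c\|g\|_\infty\ge ch^{v-1}$. \qed

\section{Auxiliary results}\label{appB}

We keep the notation of Section \ref{secghost}.

\subsection{Decomposition into atoms}

The following is a simple weighted version of the atomic decomposition of \citet{FJ}.

\begin{lemma}\label{atoms}
Every real $e$ with $|e|_N<\infty$ has an expansion $e=\sum_ic_i\varphi_i(\mu_i(\cdot-\ell_i))$ with atoms $\varphi_i$, $\mu_i\ge1$ and
\[
\sum_i|c_i|(\mu_i\jb{\ell_i})^{A+4}\le C|e|_N .
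\]
\end{lemma}

\begin{proof}
We have $e=\sum_{j\ge0}\Delta_je$. Placing the derivatives on the kernel and expanding $e$ to order $N$ gives
\[
|\partial^\alpha\Delta_je(\ell)|\le C2^{j(|\alpha|-N)}\jb\ell^{-N}|e|_N,\qquad|\alpha|\le2N+2 .
\]
Choose a smooth $\vartheta$ supported in $Q$ with $\sum_{m\in\mathbb Z^2}\vartheta(\cdot-m)=1$. Then
\[
\vartheta(2^j\ell-m)\,\Delta_je(\ell)=c_{jm}\,\varphi_{jm}\big(2^j(\ell-2^{-j}m)\big),
\]
where $\varphi_{jm}$ is an atom and $c_{jm}=C2^{-jN}\jb{2^{-j}m}^{-N}|e|_N$. Since $N=A+7$, the weighted sum of the coefficients is at most
\[
C|e|_N\sum_{j\ge0}2^{-3j}\sum_{m\in\mathbb Z^2}\jb{2^{-j}m}^{-3}\le C|e|_N\sum_{j\ge0}2^{-j}.\qedhere
\]
\end{proof}

\subsection{Replacing a small tail}

The last lemma loses a power of $n$. This is harmless, since it is applied only to a tail of size $h^{A-1}$.

\begin{lemma}\label{trunc}
Let $R\ge1$, and let $\cL$ be a set of at most $n$ lines. Suppose that $[G_2]_{\jb\cdot^{-3}}\le\epsilon$, and that $G_2$ has integral zero along each line of $\cL$ that misses $D(R)$. Then there is a function $f$, supported in $2R\le|x|\le3R$, which has the same integrals as $G_2$ along $\cL$ and satisfies $\|f\|_{C^\beta}\le C(R,\beta)\,n^4\epsilon$.
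\end{lemma}

\begin{proof}
Lines at distance more than $3R$ from the origin can be discarded. Parametrize the others as $\ell(\tau)=s\theta+\tau\theta^\perp$, where $(s,\theta)$ is determined up to a common sign. For two distinct lines choose the signs so that $\theta\cdot\theta'\ge0$, and put $d=|s-s'|+|\theta-\theta'|$. We have $|\ell(\tau)-\ell'(\tau)|\le C\jb\tau d$ and $|\ell(\tau)|,|\ell'(\tau)|\ge|\tau|$. So the integrals $I(\ell)$ of $G_2$ satisfy
\begin{equation}\label{Ihol}
|I(\ell)|\le C\epsilon,\qquad|I(\ell)-I(\ell')|\le C\epsilon d^\beta .
\end{equation}

We next find a thin annulus in which the lines are separated. The signed distance from $\ell(\tau)$ to $\ell'$ is $\alpha_0+\alpha_1\tau$, with $\alpha_0=s\,\theta\cdot\theta'-s'$ and $\alpha_1=\theta^\perp\cdot\theta'$. Since $|\theta-\theta'|\le\sqrt2|\alpha_1|$ and $|s-s'|\le|\alpha_0|+3R|\alpha_1|$, we have $|\alpha_0|+|\alpha_1|\ge cd$. For small $\gamma>0$ consider the set of $|\tau|\le3R$ with $|\alpha_0+\alpha_1\tau|<\gamma d$. If it is nonempty then $|\alpha_1|\ge cd$, so it is an interval of length at most $C\gamma$. The corresponding radii $|\ell(\tau)|$ also form an interval of length at most $C\gamma$.

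Take $\gamma=cn^{-2}$ with $c$ small. There are fewer than $n^2$ such intervals, and they cover at most half of $[2R,3R]$. Their complement therefore contains a closed interval $\mathcal I\subset[2R,3R]$ of length $R/(4n^2)$. By construction,
\begin{equation}\label{sep}
|x-x'|\ge\gamma d\qquad\text{whenever }x\in\ell,\ x'\in\ell',\ |x|\in\mathcal I .
\end{equation}

Let $\rho$ be the tent function on $\mathcal I$ with integral one. It is bounded by $Cn^2$ and has Lipschitz constant at most $Cn^4$. The even function
\[
m(s)=2\int\rho(r)\,r\,\big(r^2-\min\{s^2,R^2\}\big)^{-1/2}dr
\]
is at least $2$ and has Lipschitz constant at most $C$. For $|s|\le R$ it equals the integral of $\rho(|x|)$ along a line at distance $|s|$ from the origin.

Define $f_0(x)=I(\ell)/m(s)$ for $x\in\ell\in\cL$ with $|x|\in\mathcal I$. By \eqref{Ihol} and \eqref{sep}, $f_0$ is well defined, is bounded by $C\epsilon$, and has $\beta$-H\"older constant at most $C\epsilon\gamma^{-\beta}\le C\epsilon n^2$. Extend it to the plane with the same two bounds \citep{McS}, and put $f(x)=f_0(x)\rho(|x|)$. Then $\|f\|_{C^\beta}\le Cn^4\epsilon$. The integral of $f$ along $\ell\in\cL$ is $I(\ell)$ if $|s|<R$, and both are zero otherwise.
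\end{proof}

\end{document}
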